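# Adjustable Regret for Matrix One-way Trading and the Best Dual Doob Constants at Integer Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for online selling rest on the fact that a reservation price rises as more is sold. This fails once quantities and prices are noncommuting matrices. This paper supplies a replacement and uses it to analyze one-way trading of positive semidefinite Hermitian matrices, in the worst case over dimension and horizon. For prices between $0$ and $I$, the best adjustable regret guarantee is $\exp(-(\pi+o(1))/\sqrt\beta)$ as $\beta\to0$, against $\beta e^{-1/\beta}$ for a single good. For prices between $mI$ and $MI$, the competitive ratio is therefore $(\pi^2+o(1))/\ln^2(M/m)$ as $M/m\to\infty$. When the capacity is replaced by a power production cost of integer degree $p\ge2$, the ratio is exactly $(\sin\frac{\pi}{2p})^{2p/(p-1)}$. The same analysis determines the best constant in the noncommutative dual Doob inequality for tracial states. It equals $1/\sin^2\frac{\pi}{2p}$ for every integer $p\ge1$, and is $4p^2/\pi^2+O(1)$ for all real $p\ge1$.

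Keywords: adjustable regret; competitive ratio analysis; one-way trading; semidefinite optimization; noncommutative martingales

## 1 Introduction

Adjustable regret, introduced by [Lan21], evaluates a policy by its largest shortfall below $\beta$ times the ex post optimal reward. The best such guarantee $D(\beta)$ gives the minimax regret at $\beta=1$ and the competitive ratio at its root. A ratio can thus be found by proving additive estimates, which are often easier. In [Lan21] this is done for one-way trading of a single good, whose ratio was known from [EYFKT01], and other applications are left for future work.

A natural next case is the positive semidefinite cone, which stands beside the nonnegative orthant as a basic cone of robust optimization. There the amount sold so far is a matrix $Z$, and the natural reservation price is a matrix function $f(Z)$. However, $Z\preceq Z'$ does not imply $f(Z)\preceq f(Z')$ for the exponential, or even for the square. An offer that was once below the reservation price need not stay below it, so the usual bound on the ex post optimum is lost. The related literature concerns (i) scalar resources, (ii) online problems with matrix data, and (iii) martingale inequalities.

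In group (i) the answers are well understood. The one-way trading ratio is asymptotic to $1/\ln(M/m)$ for prices in $[m,M]$ [EYFKT01], and exponential prices also handle online linear packing [BN09]. With a power production cost of degree $p$ in place of a capacity, the best ratio is $p^{-p/(p-1)}$ [HK19].

In group (ii), [EKN16] studies online semidefinite programs, and [ESF18] studies allocation over the semidefinite cone with applications such as experiment design. The resources that can run out are scalar in both. The method of [ESF18] avoids the difficulty above by using only gradients that are monotone in the matrix order.

In group (iii), trading strategies are known to prove Doob's maximal inequalities path by path [ABP+13]. The noncommutative Doob inequality is a theorem of Junge [Jun02]. In its dual form it says that $\|\sum_t\mathbb E_tY_t\|_p\le d_p\|\sum_tY_t\|_p$ for positive operators $Y_t$ and increasing conditional expectations $\mathbb E_t$. The best constant is $p$ in the commutative case, and [SZ25] shows that $d_p=p$ for $1\le p\le2$, the range in which $z^{p-1}$ preserves the matrix order. For large $p$ the order of $d_p$ is $p^2$ [JX05], which suggests a squared logarithm for trading. To my knowledge, the value of $d_p$ was not known for any $p>2$.

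This paper dispenses with monotone prices. The trader's cumulative sales increase and the benchmark's remaining stock decreases, so the first minus $\mu$ times the second increases for every $\mu\ge0$. This confines a certain analytic function of $\mu$ to a known range. Its derivative at zero is the benchmark's revenue at the reservation prices, and inequalities of Chebyshev and Bernstein type bound that derivative. Extracting a first-order term from a bounded trace polynomial is a device also used in random matrix theory [CGTH24].

Three results follow, each for the worst dimension and horizon. First, the adjustable regret of matrix one-way trading is found to leading order in the exponent as $\beta\to0$. Its root gives the competitive ratio $(\pi^2+o(1))/\ln^2(M/m)$. Second, the problem with a production cost is solved exactly for every integer degree $p\ge2$, even with general concave revenues. Third, $d_p=1/\sin^2\frac{\pi}{2p}$ for every integer $p\ge1$, and the same formula is correct up to a bounded additive error for all real $p\ge1$. The hard instances adapt the triangular truncation example of [JX05]. The new part is the guarantees that match them.

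Section 2 states the problems. Section 3 constructs the hard instances and proves the two inequalities that replace monotonicity. Section 4 derives the three results, and Section 5 lists what remains open.

## 2 Formulation

Quantities and prices are $n\times n$ complex Hermitian matrices, and $H\preceq K$ means that $K-H$ is positive semidefinite. Let $\tau=\frac1n\operatorname{tr}$ and $\|H\|_p=(\tau|H|^p)^{1/p}$. Write
$$p'=\frac p{p-1},\qquad \kappa_p=\frac1{\sin^2\frac{\pi}{2p}}.$$
Besides Hölder's inequality, three standard facts are used.

- If $F$ is continuous and nondecreasing, then $H\preceq K$ implies $\tau F(H)\le\tau F(K)$.
- If $F$ is continuously differentiable, the derivative of $\tau F$ at $H$ in the direction $K$ is $\tau(F'(H)K)$.
- If $F$ is convex, so is $H\mapsto\tau F(H)$.

In the *capacity problem*, a price $P_t$ with $mI\preceq P_t\preceq MI$ is revealed in each period $t=1,\dots,T$. The trader then sells $X_t\succeq0$, and whatever remains is sold in the last period, so that $\sum_tX_t=I$. The reward is $\sum_t\tau(P_tX_t)$. Let $r^*(P)$ be the ex post optimal reward in the scenario $P=(P_1,\dots,P_T)$, and let $r(P)$ be the reward of a given nonanticipative policy. The best guarantee valid for all dimensions and horizons is
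$$D(\beta)=\sup_{n,T}\ \inf_{\text{policies}}\ \sup_P\ \big(\beta r^*(P)-r(P)\big).\tag{1}$$

Write $\Delta(\beta)$ for $D(\beta)$ when $m=0$ and $M=1$. The substitution $P_t=mI+(M-m)P_t'$ gives
$$D(\beta)=(M-m)\Delta(\beta)-(1-\beta)m.\tag{2}$$
If only diagonal prices are allowed, the problem splits into $n$ copies of ordinary one-way trading. By Corollary 4.2 of [Lan21], $\Delta(\beta)$ is then replaced by $\beta e^{-1/\beta}$.

The competitive ratio $\beta_0$ is the supremum of those $\beta$ for which, for every $n$ and $T$, some policy has $r\ge\beta r^*$ in all scenarios. Thus $D(\beta)<0$ implies $\beta\le\beta_0$, and $D(\beta)>0$ implies $\beta\ge\beta_0$.

In the *production problem* of degree $p>1$ there is no capacity. Period $t$ reveals a closed convex set $\mathcal K_t$ of positive semidefinite matrices containing $0$, and a continuous concave revenue function $g_t$ on $\mathcal K_t$ with $g_t(0)=0$. The trader chooses $X_t\in\mathcal K_t$, and the reward is
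$$\sum_tg_t(X_t)-\frac1p\Big\|\sum_tX_t\Big\|_p^p.$$
Trading at unrestricted prices $P_t\succeq0$ is the case in which $\mathcal K_t$ is the whole cone and $g_t(X)=\tau(P_tX)$. The definitions of $D(\beta)$ and $\beta_0$ carry over.

Finally, consider a von Neumann algebra with a faithful normal tracial state $\tau$. Let $\mathbb E_1,\dots,\mathbb E_T$ be the trace-preserving conditional expectations onto an increasing sequence of von Neumann subalgebras. For positive elements $Y_t$ put
$$A=\sum_tY_t,\qquad B=\sum_t\mathbb E_tY_t.\tag{3}$$
The *dual Doob constant* $d_p$ is the least number such that $\|B\|_p\le d_p\|A\|_p$ always holds. The main example consists of random matrices on a finite filtered probability space, with trace $\mathbb E\tau$. The $Y_t$ need not be adapted.

## 3 Properties

The limits on all policies are established first. They come from martingale prices, under which timing is of no use to the trader.

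**Proposition 3.1** (Martingale Prices)**.** *Let $Y_t\succeq0$ be random matrices on a finite filtered probability space, with $A$ and $B$ as in (3).*

*(i) If $A\preceq I$, then $\Delta(\beta)\ge\mathbb E\tau(\beta B-I)_+$.*

*(ii) If $\beta\|B\|_p^{p'}>\|A\|_p^{p'}$, then $D(\beta)=\infty$ in the production problem of degree $p$.*

*Proof.* Let $P_t=\mathbb E_tW$ for a random matrix $W\succeq0$. The sales $X_t$ of any policy are adapted, so
$$\mathbb E\sum_t\tau(P_tX_t)=\mathbb E\tau\Big(W\sum_tX_t\Big),\qquad\text{while}\qquad\mathbb E\sum_t\tau(P_tY_t)=\mathbb E\tau(WB).$$

For (i), let $W$ be the spectral projection on which $\beta B>1$. Then $0\preceq P_t\preceq I$, $\mathbb Er=\mathbb E\tau W$ and $\mathbb Er^*\ge\mathbb E\tau(WB)$. The expected regret is at least $\mathbb E\tau(\beta B-I)_+$.

For (ii), let $W=B^{p-1}$. The inequalities of Hölder and Young give $\mathbb Er\le\|W\|_{p'}^{p'}/p'=\|B\|_p^p/p'$. The benchmark may sell $sY_t$ for any $s\ge0$, so
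$$\mathbb Er^*\ge\max_{s\ge0}\Big(s\|B\|_p^p-\frac{s^p}p\|A\|_p^p\Big)=\frac{\|B\|_p^p}{p'}\Big(\frac{\|B\|_p}{\|A\|_p}\Big)^{p'}.$$
The expected regret therefore has a positive lower bound that is independent of the policy. Multiplying all prices by $\rho$ multiplies this bound by $\rho^{p'}$. □

The proof also covers randomized policies, whose coin flips may be treated as known from the start. The next lemma collects classical facts about the lower triangular part $G_\triangle$ of a square matrix $G$, diagonal included; see [Mat93], [JX05] and [NR11].

**Lemma 3.2** (Triangular Truncation)**.**

*(i) For every $n\times n$ matrix $G$ there are random $Y_1,\dots,Y_n\succeq0$ and a random unitary $\Sigma$, on a finite filtered probability space, with $A=\Sigma G^*G\Sigma^*$ and $B\succeq\Sigma G_\triangle^*G_\triangle\Sigma^*$.*

*(ii) For every $n$ there is an orthogonal $G$ with $\|G_\triangle\|_\infty\ge(\ln n)/\pi$.*

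*(iii) For every real $p\ge1$, the supremum of $\|G_\triangle\|_{2p}^2/\|G\|_{2p}^2$ over all $n$ and $G\neq0$ is at least $\kappa_p$.*

*Proof.* (i) Let $\Sigma$ be diagonal with independent uniform signs, of which the first $t$ are known in period $t$. Let $Y_t=\Sigma G_t^*G_t\Sigma$, where $G_t$ is row $t$ of $G$. The map $\mathbb E_t$ keeps the leading $t\times t$ block and the diagonal of $Y_t$, and sets the other entries to zero. Hence $\mathbb E_tY_t\succeq\Sigma(G_\triangle)_t^*(G_\triangle)_t\Sigma$. Sum over $t$.

(ii) The lower triangular matrix $N$ of ones has singular values $1/(2\sin\frac{(2j-1)\pi}{4n+2})$ for $j=1,\dots,n$. Their sum is at least
$$\frac{2n+1}\pi\sum_{j=1}^n\frac1{2j-1}\ge\frac n\pi\ln n.$$
If $G$ is the orthogonal polar factor of $N$, this sum equals $\operatorname{tr}(N^{\mathsf T}G)=\mathbf 1^{\mathsf T}G_\triangle\mathbf 1\le n\|G_\triangle\|_\infty$.

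(iii) The Riesz projection $\psi\mapsto\psi_+$, which deletes negative frequencies, has norm $1/\sin(\pi/q)$ on $L^q$ of the circle for $1<q<\infty$ [HV00]. Only the lower bound, due to Gohberg and Krupnik, is needed. For a trigonometric polynomial $\psi$ let $G=(\hat\psi(i-j))_{i,j\le n}$, so that $G_\triangle$ is the corresponding matrix of $\psi_+$. These are band matrices of bounded norm, and $\tau(G^*G)^k\to\int|\psi|^{2k}$ for each integer $k\geq0$ as $n\to\infty$. Polynomial approximation gives $\|G\|_q\to\|\psi\|_q$, and likewise $\|G_\triangle\|_q\to\|\psi_+\|_q$. Take $q=2p$. □

The guarantees all come from the following observation.

**Lemma 3.3** (Interleaving)**.** *Let $H_1\preceq\dots\preceq H_T\preceq bI$, let $Y_t\succeq0$, and put $Q_t=\sum_{s>t}Y_s$. For a continuous function $F$ on $(-\infty,b]$ define*
$$S_F(\mu)=\sum_{t=1}^T\big[\tau F(H_t-\mu Q_t)-\tau F(H_t-\mu Q_{t-1})\big].$$
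*If $F$ is nondecreasing, then for all $\mu\ge0$*
$$0\le S_F(\mu)\le\tau F(H_T)-\tau F(H_1-\mu Q_0).\tag{4}$$
*If $F$ is continuously differentiable, then*
$$S_F(0)=0,\qquad S_F'(0)=\sum_t\tau\big(F'(H_t)Y_t\big).\tag{5}$$

*Proof.* Consider the chain
$$H_1-\mu Q_0\preceq H_1-\mu Q_1\preceq H_2-\mu Q_1\preceq\dots\preceq H_T-\mu Q_T=H_T.$$
All increments of $\tau F$ along it are nonnegative, and $S_F(\mu)$ is the sum of every other increment. This gives (4). Differentiation and $Q_{t-1}-Q_t=Y_t$ give (5). □

### 3.1 Power Prices

For a power function, $S_F$ is a polynomial. The extremal polynomial for the resulting constraint is built from the Butterworth polynomial of filter design.

**Lemma 3.4** (Slope Bound)**.** *Let $p\ge1$ be an integer. Let $U$ be a real polynomial of degree at most $p$ with $U(0)=0$ and $0\le U(\mu)\le1+\mu^p$ for all $\mu\ge0$. Then $U'(0)\le\kappa_p$.*

*Proof.* Let $\vartheta_j=\frac{(2j-1)\pi}{2p}$ and $\Theta(k)=\prod_{j=1}^p(1-ke^{i\vartheta_j})$. For real $k$,
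$$|\Theta(k)|^2=1+k^{2p},\qquad\Theta(-k)=\overline{\Theta(k)}.$$
Thus $\operatorname{Im}\Theta$ is an odd polynomial, and $U^*(k^2)=(\operatorname{Im}\Theta(k))^2$ defines a polynomial $U^*$ of degree at most $p$. It satisfies $U^*(0)=0$ and $(U^*)'(0)=(\sum_j\sin\vartheta_j)^2=\kappa_p$.

As $k$ runs from $0$ to $\infty$, the argument of the $j$th factor decreases from $0$ to $\vartheta_j-\pi$. So $\arg\Theta(k)$ decreases from $0$ to $-p\pi/2$. For $j=1,\dots,p-1$, let $\mu_j$ be the value of $k^2$ at which it equals $-j\pi/2$. Then $U^*(\mu_j)$ is $1+\mu_j^p$ for odd $j$ and $0$ for even $j$. In the same way, the coefficient of $\mu^p$ in $U^*$ is $1$ for odd $p$ and $0$ for even $p$. The corresponding coefficient of $U$ lies in $[0,1]$.

The polynomial $V(\mu)=(U^*(\mu)-U(\mu))/\mu$ therefore satisfies $(-1)^{j-1}V(\mu_j)\ge0$, and its coefficient $v$ of $\mu^{p-1}$ satisfies $(-1)^{p-1}v\ge0$. By Lagrange interpolation,
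$$\kappa_p-U'(0)=V(0)=v\prod_{j=1}^{p-1}(-\mu_j)+\sum_{j=1}^{p-1}V(\mu_j)\prod_{i\ne j}\frac{\mu_i}{\mu_i-\mu_j}.$$
The last product has sign $(-1)^{j-1}$, so every term on the right is nonnegative. □

**Theorem 3.5** (Power Prices)**.** *Let $p\ge1$ be an integer, let $0\preceq Z_1\preceq\dots\preceq Z_T$, and let $Y_t\succeq0$. Then*
$$p\sum_t\tau(Z_t^{p-1}Y_t)\le\kappa_p\,\|Z_T\|_p^{p-1}\,\Big\|\sum_tY_t\Big\|_p.\tag{6}$$

*Proof.* The cases in which a norm vanishes are trivial, so by homogeneity assume that both norms equal $1$. Apply Lemma 3.3 with $H_t=Z_t$ to the nondecreasing functions $F_+(x)=\max(x,0)^p$ and $F_-(x)=-\max(-x,0)^p$. Since $Z_1-\mu Q_0\succeq-\mu Q_0$, inequality (4) gives
$$0\le S_{F_+}(\mu)\le1,\qquad0\le S_{F_-}(\mu)\le\mu^p.$$

Let $S=S_F$ for $F(x)=x^p$. It is a real polynomial of degree at most $p$, and by (5) its slope at zero is the left side of (6). For odd $p$ we have $S=S_{F_+}+S_{F_-}$, and Lemma 3.4 applies to $U=S$. For even $p$ we have $S=S_{F_+}-S_{F_-}$, and Lemma 3.4 applies to $U=S+\mu^p$, which has the same slope at zero. □

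This proof uses only cyclicity of the trace and monotonicity of $\tau F$. It is therefore valid in every von Neumann algebra with a faithful normal tracial state.

### 3.2 Exponential Prices

The capacity problem needs a faster growing price, so entire functions take the place of polynomials. Lemma 3.3 is now applied to $-Z_t^{-1}$, which increases along with $Z_t$.

**Lemma 3.6** (Entire Prices)**.** *Let $\sigma>0$, and let $\varphi$ be an entire function with $|\varphi(w)|=O(e^{2\sigma\sqrt{|w|}})$ that is nonnegative and integrable on $[1,\infty)$. Put $\Phi(w)=\int_w^\infty\varphi$. If $0\prec Z_1\preceq\dots\preceq Z_T\preceq I$, $Y_t\succeq0$ and $\sum_tY_t\preceq I$, then*
$$\sum_t\tau\big(\varphi(Z_t^{-1})Y_t\big)\le\sigma^2\,\tau\Phi(Z_T^{-1}).$$

*Proof.* Use Lemma 3.3 with $H_t=-Z_t^{-1}$, $b=-1$ and $F(x)=\Phi(-x)$. This $F$ is nonnegative and nondecreasing on $(-\infty,-1]$. With $R=\tau\Phi(Z_T^{-1})$, inequality (4) gives $0\le S_F(k^2)\le R$ for real $k$.

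The function $F$ extends to an entire function, and hence so does $g(k)=S_F(k^2)-R/2$. For complex $k$, each term of $S_F(k^2)$ is an average of $F$ over eigenvalues of modulus at most $\|H_t\|_\infty+|k|^2$. So $g$ has exponential type at most $2\sigma$, and $|g|\le R/2$ on the real line.

Bernstein's inequality [Boa54, Chapter 11] states that an entire function of exponential type at most $a$ that is bounded on the real line satisfies $\sup_{\mathbb R}|g'|\le a\sup_{\mathbb R}|g|$. Applying it twice gives
$$2S_F'(0)=g''(0)\le(2\sigma)^2R/2.$$
The claim follows from (5). □

The price curve will be a mixture of such functions over $\sigma$. They are taken from the Coulomb wave equation. Identity (9) below is a form of Kramers' moment relation, and the factor $e^{\pi c}$ is Gamow's tunnelling factor. Both are derived in the proof.

**Theorem 3.7** (Price Curve)**.** *There is an absolute constant $C$ with the following property. For $c\ge9$ put $\gamma=c+\frac12\sqrt c$. There are a continuous $f:[0,1]\to[0,\infty)$ and a number $0<\varepsilon\le\exp(-\pi c+C\sqrt c\ln c)$ such that $F(z)=\int_0^zf$ satisfies $F(1)=1$ and*
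$$\sum_t\tau\big(f(Z_t)Y_t\big)\le\gamma^2\big(\tau F(Z_T)+\varepsilon\big)\tag{7}$$
*for all $n$ and $T$, all $0\preceq Z_1\preceq\dots\preceq Z_T\preceq I$, and all $Y_t\succeq0$ with $\sum_tY_t\preceq I$.*

*Proof.* Let $y(\sigma,w)$ solve
$$y''=qy,\qquad q=\frac c\sigma-w,\qquad y(1,w)=0,\quad y'(1,w)=1$$
for $\sigma\ge1$, where primes denote derivatives in $\sigma$.

*Step 1: bounds on $y$.* Picard iteration shows that $y$ is entire in $w$, is real for real $w$, and satisfies $|y|\le\exp((\sigma-1)\sqrt{c+|w|})$.

Now let $w\ge1$. The function $\mathcal E=y'^2+wy^2$ satisfies $\mathcal E'=2cyy'/\sigma\le c\mathcal E/\sigma$, so $\mathcal E\le\sigma^c$. For $\sigma\ge2c$, the function $\mathcal H=y'^2-qy^2$ lies between $\mathcal E/2$ and $\mathcal E$, and $\mathcal H'=cy^2/\sigma^2\le2c\mathcal H/\sigma^2$. So $\mathcal H$ grows by at most a factor $e$ on that range. Hence
$$y'^2+wy^2\le2e(2c)^c\qquad(\sigma\ge1,\ w\ge1).\tag{8}$$

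*Step 2: a moment inequality.* For $\nu>2$ and $w\ge1$ let $J_\nu(w)=\int_1^\infty y^2\sigma^{-\nu}\,d\sigma$. The function $u=y^2$ satisfies $u'''=4qu'+2q'u$, with $u(1)=u'(1)=0$ and $u''(1)=2$. Multiply by $\sigma^{1-\nu}$ and integrate by parts. The terms at infinity vanish by (8), leaving
$$-2+(\nu^3-\nu)J_{\nu+2}=(4\nu-2)cJ_{\nu+1}-4(\nu-1)wJ_\nu.\tag{9}$$
Let $a=1+\sqrt c$. Since $J_{\nu+2}\ge0$, identity (9) gives $wJ_\nu\le\gamma J_{\nu+1}+\frac12$ for all $\nu\ge a$. Using this twice,
$$w^2J_a\le\gamma^2J_{a+2}+\tfrac12(\gamma+w).\tag{10}$$

*Step 3: the mixture.* The entire function
$$h(w)=\frac1w\Big(1-\frac{\sin2\sqrt w}{2\sqrt w}\Big)$$
is $O(e^{2\sqrt{|w|}})$, and $\frac1{2w}\le h(w)\le\frac3{2w}$ for $w\ge1$. By Step 1, the function $\varphi(w)=h(w)y(\sigma,w)^2$ meets the conditions of Lemma 3.6 for each $\sigma\ge1$. Define
$$f_0(z)=h(1/z)J_{a+2}(1/z),\qquad f_0(0)=0,\qquad F_0(z)=\int_0^zf_0.$$
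By (8) and dominated convergence, $f_0$ is continuous on $[0,1]$.

Suppose $Z_1\succ0$. Integrating Lemma 3.6 against $\sigma^{-a-2}d\sigma$ gives $\sum_t\tau(f_0(Z_t)Y_t)\le\tau\Psi(Z_T)$, where
$$\Psi(z)=\int_{1/z}^\infty h(w)J_a(w)\,dw=\int_0^zx^{-2}h(1/x)J_a(1/x)\,dx.$$
By (10), the last integrand is at most $\gamma^2f_0(x)+\frac34(\gamma+1)\le\gamma^2(f_0(x)+1)$. Hence $\Psi\le\gamma^2(F_0+1)$ on $[0,1]$, and (7) holds with $\varepsilon=1/F_0(1)$ and $f=\varepsilon f_0$. For singular $Z_1$, replace each $Z_t$ by $(1-\delta)Z_t+\delta I$ and let $\delta\to0$.

*Step 4: the size of $\varepsilon$.* Let $1-1/c\le z\le1$ and $w=1/z$. On $[1,cz)$ the coefficient $q$ is positive and decreasing. There $y$ is convex and increasing, so $y(2,w)\ge1$. The function $v=y'-\sqrt q\,y$ has $v(1)=1$ and
$$v'=-\sqrt q\,v-(\sqrt q)'y\ge-\sqrt q\,v,$$
so it stays positive. Thus $(\ln y)'\ge\sqrt q$ on $[2,cz)$. Moreover,
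$$\int_0^{cz}\sqrt q\,d\sigma=\frac\pi2c\sqrt z\ge\frac\pi2(c-1),\qquad\int_0^2\sqrt q\,d\sigma\le2\sqrt{2c},\qquad\int_{cz-1}^{cz}\sqrt q\,d\sigma\le1.$$
It follows that $y^2\ge\exp(\pi c-\pi-4\sqrt{2c}-2)$ for $\sigma\in[cz-1,cz]$. On that interval $\sigma^{-a-2}\ge c^{-a-2}$, and $h(w)\ge\frac14$. Integrating over $\sigma$ and then over $z$ gives
$$F_0(1)\ge\tfrac14c^{-a-3}\exp(\pi c-\pi-4\sqrt{2c}-2).$$
As $a=1+\sqrt c$, this is the required bound on $\varepsilon$. □

## 4 One-way Trading

Both trading problems are now solved by the same kind of policy. Let $Z_t=X_1+\dots+X_t$ with $Z_0=0$. In each period the policy maximizes the current revenue minus a penalty $\tau F(Z_t)$.

### 4.1 Fixed Capacity

**Theorem 4.1** (Adjustable Regret)**.** *There is an absolute constant $C$ such that, for $0<\beta\le1/144$,*
$$\frac{\sqrt\beta}5\,e^{-\pi/\sqrt\beta}\le\Delta(\beta)\le\exp\Big(-\frac\pi{\sqrt\beta}+C\beta^{-1/4}\ln\frac1\beta\Big).\tag{11}$$
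*The upper bound is achieved by a deterministic policy that uses $T$ only for the final sale of the remainder.*

*Proof.* For the lower bound, Lemma 3.2(i) and (ii) give $A=I$ and a matrix $B$ that always has an eigenvalue of at least $(\ln n/\pi)^2$. By Proposition 3.1(i),
$$\Delta(\beta)\ge\frac1n\Big(\frac{\beta\ln^2n}{\pi^2}-1\Big).$$
Take $n=\lceil e^{1+\pi/\sqrt\beta}\rceil\le3e^{\pi/\sqrt\beta}$. The bracket is then at least $2\sqrt\beta/\pi$, and $2/(3\pi)>1/5$.

For the upper bound, choose $c\ge9$ so that $1+\gamma=\beta^{-1/2}$. Take $f$, $F$ and $\varepsilon$ from Theorem 3.7. In period $t$ sell
$$X_t\in\operatorname*{argmax}_{0\preceq X\preceq I-Z_{t-1}}\ \tau(P_tX)-\tau F(Z_{t-1}+X).\tag{12}$$
A maximizer exists by compactness. In the last period also sell the remainder $I-Z_T$, which cannot lower the reward. Comparing (12) with $X=0$ and summing over $t$ gives
$$r\ge R:=\tau F(Z_T).$$

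Let $\Pi_t$ be the projection onto the sold-out subspace $\ker(I-Z_t)$, and let $\Pi_t^\perp=I-\Pi_t$. Since $Z_t\preceq Z_T\preceq I$, we have $\Pi_t\preceq\Pi_T$. Since $F\ge0$ and $F(1)=1$, we also have $\tau\Pi_T\le R$.

If $v$ lies in the range of $\Pi_t^\perp$, then $X_t+\delta vv^*$ is feasible in (12) for small $\delta>0$. Optimality gives $v^*P_tv\le v^*f(Z_t)v$. As $\Pi_t$ commutes with $f(Z_t)\succeq0$, this implies $\Pi_t^\perp P_t\Pi_t^\perp\preceq f(Z_t)$. Expanding $(\Pi_t^\perp-\gamma\Pi_t)P_t(\Pi_t^\perp-\gamma\Pi_t)\succeq0$ bounds the off-diagonal blocks of $P_t$, and yields
$$P_t\preceq\Big(1+\frac1\gamma\Big)\Pi_t^\perp P_t\Pi_t^\perp+(1+\gamma)\Pi_tP_t\Pi_t\preceq\Big(1+\frac1\gamma\Big)f(Z_t)+(1+\gamma)\Pi_T.$$

Let $Y_t$ be the ex post optimal sales. By (7),
$$r^*=\sum_t\tau(P_tY_t)\le\gamma(1+\gamma)(R+\varepsilon)+(1+\gamma)R\le\frac{R+\varepsilon}\beta.$$
Thus $\beta r^*-r\le\varepsilon$. Finally $c=\beta^{-1/2}-O(\beta^{-1/4})$, so the bound on $\varepsilon$ gives (11). □

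As in [Lan21], the ratio is obtained by locating the root of $D$.

**Corollary 4.2** (Competitive Ratio)**.** *Let $m>0$ and $L=\ln(M/m)$. As $L\to\infty$, the competitive ratio of the capacity problem satisfies*
$$\frac1{\beta_0}=\frac{L^2}{\pi^2}+O(L^{3/2}\ln L).$$

*Proof.* Take $\pi/\sqrt\beta=L+C'\sqrt L\ln L$ with a sufficiently large constant $C'$. For large $L$, inequality (11) gives $(M-m)\Delta(\beta)\le m/2$, so $D(\beta)<0$ by (2). Next take $\pi/\sqrt\beta=L-2\ln L$. Then (11) gives $\Delta(\beta)\ge\frac\pi5Le^{-L}$, so $D(\beta)>0$ for large $L$. The ratio $\beta_0$ lies between these two values of $\beta$. □

For diagonal prices $1/\beta_0$ is asymptotic to $L$. Noncommuting prices therefore cost a further factor of $(1+o(1))L/\pi^2$ in the worst dimension.

### 4.2 Production Cost

With a production cost of integer degree, no error term remains.

**Theorem 4.3** (Exact Ratio)**.** *For every integer $p\ge2$, the production problem has competitive ratio*
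$$\beta_0=\kappa_p^{-p'}=\Big(\sin\frac\pi{2p}\Big)^{2p/(p-1)}.$$
*It is attained by the policy*
$$X_t\in\operatorname*{argmax}_{X\in\mathcal K_t}\ g_t(X)-\|Z_{t-1}+X\|_p^p.\tag{13}$$
*For every $\beta>\beta_0$ one has $D(\beta)=\infty$, even with linear revenues only.*

*Proof.* A concave function is bounded above by an affine one, so the maximum in (13) exists. Comparison with $X=0$ shows that
$$R:=\sum_tg_t(X_t)-\|Z_T\|_p^p\ge0,$$
and the reward of the policy is $r=R+\|Z_T\|_p^p/p'$.

Let $Y_t\in\mathcal K_t$ be arbitrary, with sum $A$. Concavity of $g_t$ and the first-order condition for (13) give
$$g_t(Y_t)\le g_t(X_t)+p\,\tau\big(Z_t^{p-1}(Y_t-X_t)\big).$$
Convexity of $Z\mapsto\tau Z^p$ gives
$$\|Z_T\|_p^p\le p\sum_t\tau\big(Z_t^{p-1}(Z_t-Z_{t-1})\big).\tag{14}$$
By these two inequalities, (6) and Young's inequality, the reward of $(Y_t)$ is at most
$$R+\kappa_p\|Z_T\|_p^{p-1}\|A\|_p-\frac{\|A\|_p^p}p\le R+\kappa_p^{p'}\frac{\|Z_T\|_p^p}{p'}\le\kappa_p^{p'}r.$$

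Conversely, Lemma 3.2(i) and (iii) make $\|B\|_p/\|A\|_p$ exceed any number below $\kappa_p$. Proposition 3.1(ii), whose instances have linear revenues, then gives $D(\beta)=\infty$ for $\beta>\kappa_p^{-p'}$. □

For quadratic cost the ratio is $1/4$, as for a single good. For cubic cost it falls from the scalar value $3^{-3/2}$ to $1/8$.

### 4.3 Martingale Inequalities

Proposition 3.1 turned martingales into limits on trading. In the other direction, the trading guarantees limit what martingales can do.

**Theorem 4.4** (Dual Doob Constant)**.** *For every integer $p\ge1$,*
$$d_p=\frac1{\sin^2\frac\pi{2p}}.$$
*For every real $p\ge1$, $\kappa_p\le d_p\le\kappa_p\exp(\lfloor p\rfloor^{-2})$. In particular, $d_p=4p^2/\pi^2+O(1)$.*

*Proof.* Lemma 3.2(i) and (iii) give $d_p\ge\kappa_p$ for all real $p\ge1$.

For integer $p$ the proof starts as in the classical argument of Garsia. Let $Z_t=\sum_{s\le t}\mathbb E_sY_s$, which belongs to the range of $\mathbb E_t$. By (14) and (6),
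$$\|B\|_p^p\le p\sum_t\tau(Z_t^{p-1}\mathbb E_tY_t)=p\sum_t\tau(Z_t^{p-1}Y_t)\le\kappa_p\|B\|_p^{p-1}\|A\|_p.$$
Hence $d_p\le\kappa_p$.

Now let $j<p<j+1$ with $j$ an integer. By adding a small multiple of the identity to $Y_1$ and passing to the limit, assume that $A$ is invertible. Put $K_t=A^{-1/2}Y_tA^{-1/2}$, so that $\sum_tK_t=I$, and define
$$\Lambda(u,v)=\sum_t\mathbb E_t(uK_tv).$$
Conditional expectations are completely positive. The Cauchy–Schwarz inequality for such maps gives, for $k\in\{j,j+1\}$,
$$\|\Lambda(u,v)\|_k\le\|\Lambda(u,u^*)\|_k^{1/2}\|\Lambda(v^*,v)\|_k^{1/2}\le\kappa_k\|u\|_{2k}\|v\|_{2k}.$$

The noncommutative $L^p$ spaces form an isometric complex interpolation scale [PX03]. Apply bilinear interpolation and take $u=v=A^{1/2}$. This bounds $\ln d_p$ by the value at $x=1/p$ of the chord of $\ell(x)=-2\ln\sin(\pi x/2)$ over $[\frac1{j+1},\frac1j]$. On that interval
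$$0\le\ell''(x)=\frac{\pi^2}{2\sin^2(\pi x/2)}\le\frac{\pi^2}2(j+1)^2.$$
The interval has length $1/(j(j+1))$, so the chord exceeds $\ell$ by at most $\pi^2/(16j^2)\le j^{-2}$. Since $\ell(1/p)=\ln\kappa_p$, the bound follows. □

By the duality in [Jun02], for $p>1$ the number $d_p$ is also the best constant in the maximal form of the inequality. That form says that for every $x\succeq0$ there is a $y\in L^{p'}$ with $\mathbb E_tx\preceq y$ for all $t$ and $\|y\|_{p'}\le d_p\|x\|_{p'}$. In $L^{3/2}$, for example, Doob's classical constant $3$ becomes exactly $4$.

**Corollary 4.5** (Truncation Norm)**.** *For every even integer $q\ge2$, the least constant $K$ such that $\|G_\triangle\|_q\le K\|G\|_q$ for all complex square matrices $G$ is $1/\sin(\pi/q)$.*

*Proof.* Lemma 3.2(i) and Theorem 4.4 give the upper bound, and Lemma 3.2(iii) gives the lower bound. □

The case $q=4$ appears in [NR11]. The last corollary reads the adjustable regret curve as a tail bound.

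**Corollary 4.6** (Tail Exponent)**.** *Let $Y_t\succeq0$ be random matrices on a finite filtered probability space with $\sum_tY_t\preceq I$. For $\lambda\ge145$, the expected fraction of eigenvalues of $\sum_t\mathbb E_tY_t$ that are at least $\lambda$ is at most*
$$\exp\big(-\pi\sqrt\lambda+C\lambda^{1/4}\ln\lambda\big),$$
*where $C$ is an absolute constant. The constant $\pi$ cannot be increased.*

*Proof.* Put $\beta=1/(\lambda-1)$, so that $\beta x-1\ge\beta$ for $x\ge\lambda$. By Proposition 3.1(i) the expected fraction is at most $\Delta(\beta)/\beta$, and (11) applies. For $\lambda=(\ln n/\pi)^2$, Lemma 3.2(i) and (ii) give a fraction of at least $1/n=e^{-\pi\sqrt\lambda}$. □

## 5 Conclusion

The route from an additive regret estimate to a competitive ratio proposed in [Lan21] also works for matrix goods, where reservation prices are no longer monotone. Interleaving the trader's sales with the benchmark's remaining stock reduces the estimate to an extremal problem in one variable. This gives the leading constant of the ratio under a capacity and the exact ratio under production costs of integer degree. It also gives the best noncommutative dual Doob constants at integer exponents.

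Several questions remain. The curve $\Delta(\beta)$ is determined only to leading order in the exponent as $\beta\to0$, so the exact minimax regret $\Delta(1)$ is open. The exact value of $d_p$ for noninteger $p>2$ is not determined either. The formula $\kappa_p$ cannot hold for all $p$, because $d_p=p>\kappa_p$ for $1<p<2$. The results concern the worst dimension and horizon, and sharper guarantees may hold when either is small. Finally, (13) is a convex program, but no such claim is made for (12). A convex penalty with the same leading constant would be useful in applications.

## References

[ABP+13] Beatrice Acciaio, Mathias Beiglböck, Friedrich Penkner, Walter Schachermayer, and Johannes Temme. A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*, 23(4):1494–1505, 2013.

[BN09] Niv Buchbinder and Joseph Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286, 2009.

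[Boa54] Ralph P. Boas. *Entire Functions*. Academic Press, 1954.

[CGTH24] Chi-Fang Chen, Jorge Garza-Vargas, Joel A. Tropp, and Ramon van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

[EKN16] Noa Elad, Satyen Kale, and Joseph Naor. Online semidefinite programming. In *Proceedings of ICALP*, 2016.

[ESF18] Reza Eghbali, James Saunderson, and Maryam Fazel. Competitive online algorithms for resource allocation over the positive semidefinite cone. *Mathematical Programming*, 170:267–292, 2018.

[EYFKT01] Ran El-Yaniv, Amos Fiat, Richard M. Karp, and Gordon Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1):101–139, 2001.

[HK19] Zhiyi Huang and Anthony Kim. Welfare maximization with production costs: a primal dual approach. *Games and Economic Behavior*, 118:648–667, 2019.

[HV00] Brian Hollenbeck and Igor E. Verbitsky. Best constants for the Riesz projection. *Journal of Functional Analysis*, 175(2):370–392, 2000.

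[Jun02] Marius Junge. Doob's inequality for non-commutative martingales. *Journal für die reine und angewandte Mathematik*, 549:149–190, 2002.

[JX05] Marius Junge and Quanhua Xu. On the best constants in some non-commutative martingale inequalities. *Bulletin of the London Mathematical Society*, 37(2):243–253, 2005.

[Lan21] Yingjie Lan. Adjustable regret for continuous control of conservatism and competitive ratio analysis. PHBS Working Paper 20210907, Peking University, 2021.

[Mat93] Roy Mathias. The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications*, 14(4):1152–1167, 1993.

[NR11] Stefan Neuwirth and Éric Ricard. Transfer of Fourier multipliers into Schur multipliers and sumsets in a discrete group. *Canadian Journal of Mathematics*, 63(5):1161–1187, 2011.

[PX03] Gilles Pisier and Quanhua Xu. Non-commutative $L^p$-spaces. In *Handbook of the Geometry of Banach Spaces*, volume 2, pages 1459–1517. North-Holland, 2003.

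[SZ25] Fedor Sukochev and Dejian Zhou. Noncommutative sharp dual Doob inequalities. arXiv preprint, 2025.
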